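# Tight Sample Complexity of Option Discovery in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learning agent can spend its early tasks finding a good set of options and then reuse that set. Brunskill & Li (2014) bounded the number of non-near-optimal steps that such an agent takes. We sharpen both terms of their bound and prove a matching lower bound. Consider $T$ tasks with $S$ states, $A$ actions, horizon $H=1/(1-\gamma)$ and diameter $D$. Suppose there are $F$ candidate option sets, and each inadequate one fails on at least a fraction $p$ of the tasks. When one candidate is optimal and options last $O(H)$ steps, our algorithm has sample complexity
$$\tilde O\Big(\frac{H^2}{\epsilon^2}\Big[\frac{SA(H+D)\ln F}{p}+TKH\Big]\Big).$$
Here $K$ counts only the state–option pairs at states that offer a choice. For large state spaces, $D\ge 40H$ and $\epsilon$ below a constant, the better of this algorithm and learning without transfer is minimax optimal up to logarithmic factors.

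## 1. Introduction

An agent that faces many related tasks should not have to learn each of them from nothing. Options (Sutton et al., 1999) are one way to carry experience forward: the agent keeps a few subpolicies that have proved useful and later chooses only among them. This makes later tasks cheaper, but the options must first be found.

Brunskill & Li (2014) made this trade-off precise. They extended the sample complexity of exploration (Kakade, 2003) to semi-Markov decision processes (SMDPs) and analyzed a two-phase agent, which explores $T_1$ tasks thoroughly and then commits to an option set. If some candidate set is $\epsilon_0$-optimal, their main theorem bounds the total sample complexity by
$$\tilde O\Big(\frac{T_1SAN V_{\max}^3H^3}{\epsilon(\epsilon-\epsilon_0)^2}+\frac{(T-T_1)V_{\max}^3}{\epsilon^3}\sum_{s,o}\frac{N_{so}}{(1-\bar\gamma_s)^2}\Big(H+L+\frac1{\sqrt C}\Big)\Big).\tag{1}$$
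In this bound $N$ and $N_{so}$ count possible next states, $\bar\gamma_s$ is an effective discount factor, and $L,C$ describe the waiting times. They gave no lower bound and left a sharper analysis open.

This paper makes three contributions. First, we prove an SMDP bound that is quadratic in $1/\epsilon$ at every accuracy. It has no factor $N_{so}$ or $(1-\bar\gamma_s)^{-2}$, and it charges nothing for states with a single option. Second, we give a cheaper first phase, in which the diameter adds to the horizon and $\ln F$ enters only through the number of tasks. Third, we prove a lower bound that matches the resulting lifelong bound. It shows that the product $SA\cdot D\cdot\ln F/p$ is a real cost of option discovery.

## 2. Background and Setting

A Markov decision process (MDP) has $S$ states, $A$ actions, per-step rewards in $[0,1]$ and discount $\gamma<1$. We write $H=1/(1-\gamma)$. We let $V_{\max}$ be a known almost-sure bound on the discounted return, from any state and under any policy. The choice $V_{\max}=H$ is always valid, and we use it in all comparisons with (1).

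In an SMDP, action sets may depend on the state. Executing a pair $x=(s,a)$ produces a waiting time $\tau\in\{1,2,\dots\}$, the discounted reward $r$ collected during that time, and a next state $s'$. We put $g=\gamma^\tau$ and call $(r,g,s')$ the *outcome*. The times at which actions are chosen are *epochs*.

An option $o$ has an initiation set $\mathcal I_o$, a policy $\pi_o$ and a termination set $\mathcal T_o$. It runs until a step takes it into $\mathcal T_o$. We consider option sets $\mathcal O$ in which every termination state is an initiation state of some member. Such a set turns an MDP $M$ into an SMDP on the initiation states, with optimal value $V^*_{M,\mathcal O}$. The set is *$\epsilon$-optimal for $M$* if $V^*_M-V^*_{M,\mathcal O}\le\epsilon$ at all these states.

As in Brunskill & Li (2014), an algorithm maps histories to actions. A randomized algorithm fits this definition if its seed is drawn in advance and included in the history. Proofs are in Sections 8–10.

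## 3. Sample-Efficient Learning in SMDPs

After the options have been chosen, each task is an SMDP, so we begin with a single SMDP.

**Definition 1** (Brunskill & Li, 2014). *Let $V^{\mathbf A_t}(s_t)$ be the expected discounted return of algorithm $\mathbf A$ from epoch $t$ onward, given its history. Epoch $t$ is* bad *if $V^{\mathbf A_t}(s_t)\le V^*(s_t)-\epsilon$. The* sample complexity *at accuracy $\epsilon$ is the sum of $\tau_t$ over bad epochs.*

Some control of the waiting times is needed, and one parameter suffices.

**Definition 2.** *A number $\Lambda>0$ is a* time scale *of an SMDP if $\mathbb E_x[e^{\tau/\Lambda}]-1\le\mathbb E_x[1-\gamma^\tau]$ for every pair $x$.*

**Lemma 1.** *If $\tau\le L$ always, then $2(H+L)$ is a time scale. If $\Pr(\tau>u)\le3e^{-u/L}$ for all $u\ge0$, there is a time scale of order $H+L\ln(2H)$. If $\mathbb E\tau<L$ and $\Pr(|\tau-\mathbb E\tau|\ge u)\le2e^{-Cu^2}$, as assumed for (1), there is a time scale $\tilde O(H+L+1/\sqrt C)$.*

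### 3.1. A Generic Theorem

Both phases of our agent use the following procedure. It applies to any finite model whose outcomes have $r,g\in[0,1]$.

> **Algorithm 1: DESCEND$(c,m)$**, with bonus $c\ge1$ and cap $m=2^q\ge2$.
>
> The *level* $n_x$ of a pair is the largest element of $\{0,1,2,4,\dots,m\}$ not exceeding its number of visits. Let $Q(x)$ be $c/n_x$ plus the average of $r+gV(s')$ over the first $n_x$ outcomes of $x$. Let $Q(x)=\infty$ if $n_x=0$.
>
> Start with $V\equiv1$. At each epoch:
> 1. While some $s$ has $\max_aQ(s,a)\le V(s)-1/m$, lower $V(s)$ by $1/m$.
> 2. Take an action that maximizes $Q$ at the current state.

Let $V_t$ be the value function after step 1 of epoch $t$. Let $x_t$ be the pair chosen, $n_t$ its level, and $\hat r_t$ its empirical mean reward, with $\hat r_t=0$ if $n_t=0$.

A *weight sequence* consists of numbers $w_t\in[0,1]$, each determined by the history at epoch $t$, such that
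$$\iota_t:=w_t-w_{t-1}g_{t-1}\ge0,\qquad w_0=0.$$
One can think of $\iota_t$ as weight added at epoch $t$ and discounted from then on. The next theorem says that the values promised by DESCEND are backed by the estimated rewards along its actual trajectory.

**Theorem 1.** *Run DESCEND on a model with $K$ pairs. Let $\bar k=2^J$ be the least power of two exceeding $K(q+1)$, let $\kappa=(q+1)(J+1)$, and let $\ell\ge\ln(28K\bar km/\delta)$. Fix a weight sequence and $\theta\in(0,1]$. With probability at least $1-\delta/2$, every $N$ with $\sum_{t\le N}w_t\le m$ satisfies*
$$\sum_{t\le N}\iota_tV_t(s_t)\le(1+\theta)\sum_{t\le N}w_t\hat r_t+6cK\kappa+\frac{1000K\ell\kappa^2}{\theta}.$$

The difficulty is that $V_t$ depends on the samples used to estimate it. A union bound over value functions for each pair would cost an extra factor of $S$. We avoid this by using the fact that $V_t$ only decreases. The whole sequence can be cut into sparse slices, and all pairs share the cost of one union bound over these slices.

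### 3.2. Applications to MDPs with Options

Call a state *branching* if it has at least two actions. We *contract* an SMDP by letting each transition from a branching state continue until the next epoch at a branching state. Our learner divides rewards by $V_{\max}$ and runs DESCEND on the contracted model.

**Theorem 2.** *Consider an SMDP with time scale $\Lambda$ and with $K$ pairs at branching states. For every $\epsilon\in(0,V_{\max}]$ and $\delta\in(0,1)$, there are parameters $c,m$ for which, with probability at least $1-\delta$, this learner has sample complexity*
$$\tilde O\big(K\Lambda V_{\max}^2/\epsilon^2\big).$$
*The hidden factor is polylogarithmic in $K,H,V_{\max}/\epsilon$ and $1/\delta$. The learner does not need to know $\Lambda$.*

The cap $m$ is polynomial in these quantities and there are at most $Km$ decrements, so the computation per step is polynomial. For primitive actions the bound is $\tilde O(SAH^3/\epsilon^2)$.

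For an option set $\mathcal O$, we write $K(\mathcal O)$ for its number of pairs at branching states. A region in which every state has one option adds nothing to $K(\mathcal O)$, however large the region is.

## 4. Lifelong RL with Option Transfer

### 4.1. Setup

The agent faces $T$ tasks with common states and actions. It is given a family $\mathcal F$ of at most $F$ candidate option sets, each with at most $\bar O$ options. Brunskill & Li (2014) use the small subsets of a pool of $O^*$ options, so that $F=O((O^*)^{\bar O})$. Every candidate offers an option at the start state of every task, and all induced SMDPs have time scale $\Lambda$.

We keep their four assumptions, with known $\epsilon_0<\epsilon\le V_{\max}$, $p$ and $D\ge1$.

1. Tasks are drawn independently from an unknown distribution $\nu$.
2. Some $\bar{\mathcal O}\in\mathcal F$ is $\epsilon_0$-optimal for all tasks.
3. A candidate that is not $\epsilon$-optimal for all tasks fails to be $\epsilon$-optimal with $\nu$-probability at least $p$.
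4. In every task, any state can be reached from any other in at most $D$ expected steps.

The agent may use primitive actions and candidate options. The value $V^{\mathbf A_t}$ is computed as though the current task went on indefinitely.

### 4.2. Lifelong Sample Complexity

Each task in phase 1 begins with a *survey*. This is a run of DESCEND on the primitive actions, with every reward replaced by $0$ and every $g$ replaced by $\gamma'=1-1/\max\{H,2D\}$. The survey stops as soon as $V(s)<1$ for all $s$.

For each state $s$, we keep the samples that were in use when $V(s)$ was last lowered. With the observed rewards and the true discount $\gamma$, these samples define an empirical MDP $\hat M$.

**Lemma 2.** *For each $\delta'\in(0,1)$, the survey parameters can be chosen so that the following holds for each fixed task $M$ and each fixed $\mathcal O\in\mathcal F$. With probability at least $1-\delta'$, the survey ends within*
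$$n_0=\tilde O\Big(\frac{SA(H+D)V_{\max}^2}{(\epsilon-\epsilon_0)^2}\Big)$$
*steps, and both $\|V^*_{\hat M}-V^*_M\|_\infty$ and $\|V^*_{\hat M,\mathcal O}-V^*_{M,\mathcal O}\|_\infty$ are at most $(\epsilon-\epsilon_0)/4$.*

After the survey, the agent finishes the task with a fresh copy of the learner of Theorem 2 on primitive actions. A candidate *passes* the task if $V^*_{\hat M}-V^*_{\hat M,\mathcal O}\le(\epsilon+\epsilon_0)/2$ at all its initiation states. This is the test of Brunskill & Li (2014). We do not need it to be accurate for all candidates at once, which keeps $\ln F$ out of $n_0$.

**Lemma 3.** *Let phase 1 consist of $T_1=\lceil(2/p)\ln(2F/\delta)\rceil$ tasks of length at least $n_0$, and let $\delta'\le1/2$. With probability at least $1-\delta/2$, every candidate that passes all these tasks is $\epsilon$-optimal for all tasks.*

The agent selects a surviving candidate $\hat{\mathcal O}$ with the smallest $K(\hat{\mathcal O})$. In each task of phase 2, it runs the learner of Theorem 2 with these options.

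**Theorem 3** (Lifelong sample complexity). *Suppose that assumptions 1–4 hold, that $T\ge T_1$, and that the tasks of phase 1 last at least $n_0$ steps, where $\delta'=\delta/(4T)$. With probability at least $1-\delta$, the set $\hat{\mathcal O}$ is $\epsilon$-optimal for all tasks and the total sample complexity is*
$$\tilde O\Big(\frac{T_1SA(H+D)V_{\max}^2}{(\epsilon-\epsilon_0)^2}+\frac{(T-T_1)K(\bar{\mathcal O})\Lambda V_{\max}^2}{\epsilon^2}\Big).\tag{2}$$
*The hidden factor is polylogarithmic in $S,A,H,D,T,\bar O,V_{\max}/(\epsilon-\epsilon_0)$ and $1/\delta$. It does not depend on $F$.*

As in (1), phase 2 is measured at accuracy $\epsilon$ in the induced SMDP. Since $\hat{\mathcal O}$ is $\epsilon$-optimal, (2) also bounds the sample complexity at accuracy $2\epsilon$ against the optimal values of the tasks themselves.

Compared with (1), the second term of (2) saves a factor $H/\epsilon$, the factors $N_{so}/(1-\bar\gamma_s)^2$, and all non-branching states. The first term saves a factor $NH^4/(\epsilon(H+D))$. The required task length falls from order $SANDH^4\ln F/(\epsilon-\epsilon_0)^2$ to $n_0$.

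The diameter does not appear in (1). The next section shows that no general bound can omit it, so (1) has to be read with $D$ treated as a constant.

## 5. The Cost of Option Discovery

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $A\ge2$, $H\ge2$, $D\ge40H$, $p\le1/8$, $\epsilon\le c_1$ and $T\ge1$. Let $n$ be a power of $A$, and suppose that*
$$C_1A^2D^6\ln F\le n\le\min\{2^H,F^{1/C_1}\},\qquad 2\le K\le n.$$
*Then there are a state space with $n\le SA\le4n$ and a family of at most $F$ candidates with $K(\mathcal O)\le K$ such that, for every algorithm, some $\nu$ has the following properties.*

- *Assumptions 1–4 hold with $\epsilon_0=0$, and every option lasts at most $H+1$ steps.*
- *If the tasks are sufficiently long, then with probability at least $c_1$ the total sample complexity at accuracy $2\epsilon$ is at least*
$$\frac{c_1H^2}{\epsilon^2\ln n}\min\Big\{TSAH,\ \frac{SAD\ln F}{p}+TKH\Big\}.$$

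The conditions allow $\ln F$ to grow as a power of $SA$, so this factor is not absorbed by logarithms. Theorem 2 with primitive actions achieves the first expression in the minimum, and Theorem 3 achieves the second. This gives the following.

**Corollary 1.** *In the parameter range of Theorem 4, with $\epsilon_0=0$, options of length at most $H+1$ and a fixed $\delta<c_1$, the minimax lifelong sample complexity at accuracy $2\epsilon$ is*
$$\tilde\Theta\Big(\frac{H^2}{\epsilon^2}\min\Big\{TSAH,\ \frac{SAD\ln F}{p}+TKH\Big\}\Big).$$

Thus, for $K\ll SA$, option discovery begins to pay in the worst case after about $D\ln F/(pH)$ tasks.

## 6. Related Work

The closest work is Brunskill & Li (2014), from which we take the problem, the assumptions, the two-phase design and the acceptance test. Later analyses of options treat average-reward regret (Fruit & Lazaric, 2017), finite-horizon regret (Drappo et al., 2023) and episodic policy identification (Jonsson et al., 2026), each within one task. Brunskill & Li (2015) study lifelong learning over finitely many MDPs and remark that the diameter seems hard to avoid. Theorem 4 confirms this for option transfer.

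For discounted MDPs, Lattimore & Hutter (2012) obtained the rate $SAH^3/\epsilon^2$ when each pair has two successors. Zhang et al. (2021) obtained it for general transitions and sufficiently small $\epsilon$. For regret, Zhang et al. (2024) removed the lower-order terms in time-inhomogeneous episodic MDPs, and Chen et al. (2026) list the discounted case as open. Zhou et al. (2026) also discretize a monotone sequence of value functions, in their case the optimal values indexed by the remaining horizon.

Several of our tools are borrowed. Doubling updates come from Jaksch et al. (2010), and decreasing value estimates from Strehl et al. (2006). Bonuses of order $1/n$ appear in Kolter & Ng (2009) and Ménard et al. (2021). The survey follows the stopping idea of the latter paper and the task-agnostic viewpoint of Zhang et al. (2020). Tarbouriech et al. (2021) study sample collection under a diameter assumption.

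Lemma 4 below is a form of the total-variance argument (Lattimore & Hutter, 2012; Azar et al., 2013). The proof of Theorem 1 combines dyadic chaining with a discrete analogue of Tanaka's formula. Our lower bound adapts the delayed-bandit construction of Lattimore & Hutter (2012) and uses the calculation behind the leftover hash lemma (Impagliazzo et al., 1989).

## 7. Future Work and Conclusions

Some questions remain. Like the procedure behind (1), our selection step searches the candidate family and need not be computationally efficient. The lower bound does not cover small diameters, options much longer than $H$, or the dependence on $\epsilon-\epsilon_0$ when $\epsilon_0$ is close to $\epsilon$. It also relies on actions being determined by the history. If $V^{\mathbf A_t}$ averaged over future coin flips, rare exploration could go uncounted, and the minimax rate might differ.

In summary, we have tightened the costs of both finding and using options, and shown that the new bound is optimal up to logarithms in the range of Theorem 4.

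## 8. Further Details for Section 3

We regard the outcomes of each pair as drawn in advance, independently across pairs. We repeatedly use $e^u\le1+u+u^2$ for $|u|\le1$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

### 8.1. Proof of Lemma 1

We have $1-\gamma^\tau\ge1-e^{-\tau/H}\ge\tau/(H+\tau)$, and $e^{\tau/\Lambda}-1\le2\tau/\Lambda$ when $\tau\le\Lambda$. These give the first claim.

For the second, let $u_0=L\ln(48H^2)$ and $\Lambda=4(H+u_0)$. On $\{\tau\le u_0\}$, the same inequalities give $e^{\tau/\Lambda}-1\le(1-\gamma^\tau)/2$. Integrating the tail gives $\mathbb Ee^{2\tau/\Lambda}\le4$. By Cauchy–Schwarz, the event $\{\tau>u_0\}$ contributes at most
$$\sqrt{12e^{-u_0/L}}=\frac1{2H}\le\tfrac12\mathbb E[1-\gamma^\tau].$$

The third hypothesis implies the second with $2(L+1/\sqrt C)$ in place of $L$. ∎

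### 8.2. Proof of Theorem 1

For $x=(s,a)$ and a function $f$ on states, define
$$P_xf=\mathbb E_x[gf(s')],\qquad \mathcal L_xf=P_xf-f(s),$$
$$\mathcal E_x(f)=\mathbb E_x\big[g(f(s')-f(s))^2+(1-g)f(s)^2\big].$$
By convexity, $\mathrm{Var}_x(gf(s'))\le\mathbb E_x(gf(s')-f(s))^2\le\mathcal E_x(f)$. Let $\hat P_{x,n}$ be the empirical version of $P_x$ at level $n$. A subscript $t$ stands for $x_t$.

A *stage* is a maximal run of epochs in which no level changes. There are at most $\bar k$ stages. Denote their value functions by $V^{(1)}\ge\dots\ge V^{(\bar k)}$, repeating the last if necessary, and let $k(t)$ be the stage of epoch $t$.

**Step 1: concentration.** Let $\mathcal G$ be the set of functions with values in $\{0,1/m,\dots,1\}$, and let $|f|$ be the size of the support of $f$. There are at most $K$ states, so at most $(Km)^j$ members of $\mathcal G$ have $|f|=j$.

Put $\mu=\theta/(96\kappa)$. Taking the maximum over positive levels, define
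$$z_x(f)=\max_n\Big(\mu n\big[|(\hat P_{x,n}-P_x)f|-\mu\mathcal E_x(f)\big]-\ell\Big)_+.$$
For each level and each sign, $\exp(\pm\mu n(\hat P_{x,n}-P_x)f-\mu^2n\mathcal E_x(f))$ has mean at most $1$. Hence
$$\mathbb Ee^{z_x(f)}\le1+2(q+1)e^{-\ell}\le1+1/K.$$
Independence across pairs gives $\mathbb E\exp(\sum_xz_x(f))\le e$. By Markov's inequality and a union bound,
$$\sum_xz_x(f)\le\ell|f|\quad\text{for all }f\in\mathcal G,\tag{3}$$
except with probability $e\sum_{j\ge1}(Kme^{-\ell})^j\le6Kme^{-\ell}$.

For an interval $B$ of epochs, let
$$M_B(f)=\sum_{t\in B}w_t\big(g_tf(s_{t+1})-P_tf\big).$$
Note that $\mathcal E_x(f^2/2)\le\mathcal E_x(f)$ for $f\in\mathcal G$. Apply Ville's inequality from the start of each stage, to both signs and to both $f$ and $f^2/2$. Except with probability $8\bar kKme^{-\ell}$,
$$M^*_B(f):=\max\{|M_B(f)|,|M_B(f^2/2)|\}\le\mu\sum_{t\in B}w_t\mathcal E_t(f)+\frac{\ell|f|}{\mu}\tag{4}$$
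for all $f\in\mathcal G$ and all intervals $B$ that begin at the start of a stage.

The two failure probabilities sum to at most $\delta/2$. The rest of the proof is deterministic. Because (3) and (4) hold for all $f\in\mathcal G$, we may apply them to functions that depend on the entire run.

Fix $N$ with $\sum_{t\le N}w_t\le m$. All sums over epochs now stop at $N$. A level $n$ with $1\le n<m$ is used for at most $n$ visits, so for every $x$,
$$\sum_{t:\,x_t=x,\ n_t\ge1}\frac{w_t}{n_t}\le q+1.\tag{5}$$

**Step 2: differences of value functions.** If $n_t\ge1$, put
$$\rho_t=\hat r_t+\frac{c+1}{n_t},\qquad d_t(f)=\max_{\text{levels }n\ge n_t}|(\hat P_{x_t,n}-P_t)f|.$$
If $n_t=0$, put $\rho_t=1$ and $d_t=0$. In both cases $d_t$ is a seminorm. By (5),
$$R:=\sum_tw_t\rho_t\le\sum_tw_t\hat r_t+3cK\kappa.$$

We claim that, whenever $U=0$ or $U=V^{(b)}$ with $b\ge k(t)$,
$$-\mathcal L_t(V_t-U)\le\rho_t+d_t(V_t)+d_t(U).\tag{6}$$
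Since $0\le V_t-U\le1$, this is immediate if $n_t=0$ or $U(s_t)=V_t(s_t)$. Otherwise, the greedy choice and the termination of the planning loop give
$$V_t(s_t)\le\rho_t+P_tV_t+d_t(V_t).$$
It remains to show that $U(s_t)\ge P_tU-d_t(U)$, which is trivial for $U=0$.

For $U=V^{(b)}$, consider the decrement that set the value of $s_t$ to $U(s_t)$. It occurred after epoch $t$. At that moment $x_t$ had some level $n\ge n_t$, and the current value function was at least $U$. Hence $U(s_t)\ge\hat P_{x_t,n}U\ge P_tU-d_t(U)$. This proves (6).

**Step 3: blocks and slices.** For $0\le j\le J$, let $b_j(t)=2^j\lceil k(t)/2^j\rceil$ and $U^j_t=V^{(b_j(t))}$. Let $U^{J+1}_t=0$ and $\Delta^j_t=U^j_t-U^{j+1}_t$. Then $U_t^0=V_t$ and $U^j_t=\sum_{j'\ge j}\Delta^{j'}_t$.

A *$j$-block* is a maximal interval of epochs in $[1,N]$ on which $b_j$ is constant. On a $j$-block $B$, the function $\Delta^j_t$ is a fixed element $\Delta_B$ of $\mathcal G$. Counting over all $j$, there are at most $2\bar k$ blocks, and each begins at the start of a stage.

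For fixed $j<J$, the nonzero functions $\Delta_B$ have the form $V^{(i2^j)}-V^{((i+1)2^j)}$ for distinct odd $i$. Their sum is therefore at most $1$ at every state. The same bound holds for the single $J$-block.

Next, cut $[0,1]$ at the points $l_0=0$ and $l_i=2^{i-1}/m$ for $1\le i\le q+1$. For $0\le i\le q$, define
$$h_i=l_{i+1}-l_i,\qquad f_i(u)=\min\{1,(u-l_i)_+/h_i\},\qquad f_{B,i}=f_i\circ\Delta_B.$$
Then $f_{B,i}\in\mathcal G$, $\sum_ih_i=1$ and $\Delta_B=\sum_ih_if_{B,i}$. For every grid value $u$ we have $\sum_{i:l_i<u}h_i\le2u$. Therefore
$$\sum_{B,i}h_i|f_{B,i}|\le2\sum_B\sum_s\Delta_B(s)\le2K(J+1).\tag{7}$$

Define an energy and two error terms by
$$\Gamma=\sum_{B,i}h_i\sum_{t\in B}w_t\mathcal E_t(f_{B,i}),\qquad X_1=\sum_{t,j}w_td_t(\Delta^j_t),\qquad X_2=\sum_{B,i}h_iM^*_B(f_{B,i}).$$
Put $X=X_1+X_2$.

**Step 4: the energy bounds the errors.** When $n_t\ge1$, the definition of $z_x$ gives
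$$d_t(f)\le\mu\mathcal E_t(f)+\frac{\ell+z_{x_t}(f)}{\mu n_t}.$$
Sum this over slices and epochs, and use (5), (3) and (7):
$$X_1\le\mu\Gamma+\frac{q+1}{\mu}\sum_x\Big((J+1)\ell+\sum_{B,i}h_iz_x(f_{B,i})\Big)\le\mu\Gamma+\frac{3K\ell\kappa}{\mu}.$$
By (4) and (7), $X_2\le\mu\Gamma+2K\ell\kappa/\mu$. Hence
$$X\le2\mu\Gamma+5K\ell\kappa/\mu.\tag{8}$$

**Step 5: the errors bound the energy.** Since $w_{t+1}\ge w_tg_t$, telescoping shows that every $[0,1]$-valued $f$ satisfies
$$\sum_{t\in B}w_t\mathcal L_tf\le1+|M_B(f)|.\tag{9}$$

Let $G^j_t=V_t-U^j_t=\sum_{j'<j}\Delta^{j'}_t$ for $0\le j\le J+1$. By (9), $\sum_tw_t\mathcal L_tG^j_t\le2\bar k+X_2$. By (6), $\sum_tw_t(-\mathcal L_tG^j_t)_+\le R+2X_1$. Using $|u|=u+2(-u)_+$ and $\Delta^j_t=G^{j+1}_t-G^j_t$, we get
$$\sum_{t,j}w_t|\mathcal L_t\Delta^j_t|\le2(J+1)(2\bar k+X_2+2R+4X_1).\tag{10}$$

Now let $\varphi_i(u)=\int_0^uf_i$, so that
$$\varphi_i=h_if_i^2/2+\sum_{i'>i}h_{i'}f_{i'}.$$
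This identity gives $\sum_B|M_B(\varphi_i\circ\Delta_B)|\le X_2$ for each $i$. The function $\varphi_i$ is convex and its derivative is $(1/h_i)$-Lipschitz, so
$$\varphi_i(v)-\varphi_i(u)-f_i(u)(v-u)\ge\tfrac{h_i}2\big(f_i(v)-f_i(u)\big)^2.$$
Take $u=\Delta_B(s_t)$. Use $v=\Delta_B(s')$ with weight $g$ and $v=0$ with weight $1-g$, and average over the outcome distribution of $x_t$. The result is
$$\tfrac{h_i}2\mathcal E_t(f_{B,i})\le\mathcal L_t(\varphi_i\circ\Delta_B)+|\mathcal L_t\Delta_B|.$$
Multiply by $w_t$ and sum over $t\in B$, over $B$ and over $i$. By (9) and (10),
$$\Gamma\le6\kappa(2\bar k+X_2+2R+4X_1)\le12\kappa(\bar k+R+2X).\tag{11}$$

**Step 6: conclusion.** Substituting (11) into (8), with $\mu=\theta/(96\kappa)$, gives
$$X\le\tfrac\theta2(\bar k+R)+960K\ell\kappa^2/\theta.$$
The function $V_t$ changes fewer than $\bar k$ times, so
$$\sum_t\iota_tV_t(s_t)\le\bar k+\sum_tw_t\big(V_t(s_t)-g_tV_t(s_{t+1})\big)=\bar k-\sum_tw_t\mathcal L_tV_t-\sum_BM_B(\Delta_B).$$
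By (6) with $U=0$, this is at most $\bar k+R+X$. The theorem follows from $\bar k\le2K\kappa$ and the bounds on $R$ and $X$. ∎

### 8.3. A One-Step Inequality

Fix $\lambda\in(0,1/8]$ and define $\psi_\pm(v)=v\pm\lambda v(3-v)$ on $[0,1]$. Both functions are increasing and $2$-Lipschitz, vanish at $0$, and satisfy $|\psi_\pm(v)-v|\le2\lambda$.

**Lemma 4.** *Let $(r,g,Y)$ be random in $[0,1]^3$ with $y=\mathbb E[r+gY]\le1$. Put $\xi_\pm=\pm(r+g\psi_\pm(Y)-\psi_\pm(y))$. Then $\mathbb Ee^{\lambda\xi_\pm/8}\le1$. Consequently, with $c=8\ell/\lambda$:*

*(a) For either sign, with probability at least $1-e^{-\ell}$, the mean of the first $n$ independent copies of $\xi_\pm$ is at most $c/n$ for every $n$.*

*(b) Suppose $a_t,Y_t\in[0,1]$ are determined at epoch $t$ and $Y_t=a_t+\mathbb E_t[g_tY_{t+1}]$, where $\mathbb E_t$ conditions on the history. For any weight sequence, with probability at least $1-2e^{-\ell}$, every $N$ satisfies*
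$$\Big|\sum_{t\le N}w_ta_t-\sum_{t\le N}\iota_tY_t\Big|\le2\lambda\sum_{t\le N}\iota_t+c+1.$$

**Proof.** Let $\mathcal E=\mathbb E[g(Y-y)^2+(1-g)y^2]$. Expanding the square gives $\mathbb E[gY^2]-y^2=\mathcal E-2y\,\mathbb Er$. Thus
$$\mathbb E\xi_\pm=-\lambda\big((3-2y)\mathbb Er+\mathcal E\big)\le-\lambda(\mathbb Er+\mathcal E).$$
Convexity and the Lipschitz bound give $\mathbb E\xi_\pm^2\le2\mathbb Er+8\mathcal E$. Since $|\xi_\pm|\le3$,
$$\mathbb Ee^{\lambda\xi_\pm/8}\le1+\tfrac\lambda8\mathbb E\xi_\pm+\tfrac{\lambda^2}{64}\mathbb E\xi_\pm^2\le1.$$

Part (a) follows from Ville's inequality. For (b), apply the inequality conditionally to $(a_t,g_t,Y_{t+1})$. By Jensen's inequality it remains valid when the exponent is multiplied by $w_t\in[0,1]$. Ville's inequality then gives $\sum_{t\le N}w_t\xi_{\pm,t}\le c$ for all $N$. The claim follows from the identity
$$\sum_{t\le N}w_t\big(\psi_\pm(Y_t)-g_t\psi_\pm(Y_{t+1})\big)=\sum_{t\le N}\iota_t\psi_\pm(Y_t)-w_Ng_N\psi_\pm(Y_{N+1}).\qquad∎$$

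### 8.4. Proof of Theorem 2

If $K=0$, no epoch is bad. Otherwise rescale so that $V_{\max}=1$, and set
$$\lambda=\theta=\epsilon/32,\qquad \ell=\ln(28K\bar km/\delta),\qquad c=8\ell/\lambda.$$
We choose $m$ below. Besides Theorem 1, we use at most $2K+7$ events of failure probability $e^{-\ell}$ each, so the total failure probability is at most $\delta$.

*Weights.* In the original SMDP, put $w_t=1$ at bad epochs and $w_t=w_{t-1}g_{t-1}$ at all others. Then $\iota_t$ vanishes outside bad epochs. Fix $N$ with $\sum_{t\le N}w_t\le m$, and let
$$I=\sum_{t\le N}\iota_t,\qquad G=\sum_{t\le N}w_t\big(V^*(s_t)-Q^*(x_t)\big).$$
Apply Lemma 4(b) with $Y_t=V^*(s_t)-V^{\mathbf A_t}(s_t)$ and $a_t=V^*(s_t)-Q^*(x_t)$. This gives
$$\epsilon I\le G+2\lambda I+c+1.\tag{12}$$

*Contraction.* Only branching epochs contribute to $G$, and contraction preserves $V^*$ and $Q^*$ at branching states. If a contracted transition never ends, give it $g=0$ and continue the contracted process fictitiously with weight zero.

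The weights at branching epochs form a weight sequence for the contracted process. Each of its increments $\iota'_t$ is at most the sum of the original increments since the previous branching epoch. Writing $\sum'$ for sums over branching epochs up to $N$, we therefore have $\sum'\iota'_t\le I$.

Let $\bar r_t$ be the true mean contracted reward of $x_t$, and let $\bar R=\sum'w_t\bar r_t$. Lemma 4(b), applied in the contracted process with $Y_t=V^*(s_t)$, gives
$$\bar R+G\le{\sum}'\iota'_tV^*(s_t)+2\lambda I+c+1.\tag{13}$$
In particular, $\bar R\le2I+c+1$.

*Optimism.* Apply Lemma 4(a) to $\xi_-$, with $Y=V^*(s')$, for one optimal action in each branching state. It shows that $V\ge\psi_-(V^*)$ implies $\max_aQ(s,a)\ge\psi_-(V^*(s))$. A decrement never takes $V(s)$ below $\max_aQ(s,a)$. By induction, $V_t\ge\psi_-(V^*)\ge V^*-2\lambda$ throughout.

*Rewards.* Lemma 4(a) with $g=0$ gives $\hat r_t\le(1+3\lambda)\bar r_t+c/n_t$. Together with (5), optimism and Theorem 1, this yields
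$${\sum}'\iota'_tV^*(s_t)\le2\lambda I+(1+5\lambda)\bar R+O(K\ell\kappa^2/\lambda).$$
By (13), $G\le14\lambda I+O(K\ell\kappa^2/\lambda)$. Then (12) and $16\lambda=\epsilon/2$ give
$$I\le I^*:=C_0K\ell\kappa^2/\epsilon^2$$
for an absolute constant $C_0$.

*Removing the restriction on $N$.* In the original SMDP $1-g_t\ge1/H$, so
$$\sum_{t\le N}w_t\le H\sum_{t\le N}w_t(1-g_t)\le HI\le HI^*.$$
Choose $m$ to be the least power of two with $m\ge HI^*+1$. Since $\ell$ and $\kappa$ are polylogarithmic in $m$, this $m$ is polynomial in the parameters. The total weight grows by at most $1$ per epoch, so by induction it never exceeds $m$. Hence $I\le I^*$ for every $N$.

*Waiting times.* Now let $a_t=\mathbb E_t[1-g_t]$. Definition 2 gives $\mathbb E_te^{\tau_t/\Lambda-a_t}\le1$. Ville's inequality, followed by Lemma 4(b) with $Y_t\equiv1$, gives
$$\sum_{t\text{ bad}}\tau_t\le\Lambda\Big(\ell+\sum_tw_ta_t\Big)\le\Lambda(\ell+2I^*+c+1).\qquad∎$$

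## 9. Further Details for Section 4

### 9.1. Proof of Lemma 2

Rescale so that $V_{\max}=1$. Put $H'=\max\{H,2D\}$ and
$$\lambda=\frac{\epsilon-\epsilon_0}{12},\qquad \ell=\ln\frac{28SA\bar km(S+\bar O)}{\delta'},\qquad c=\frac{8\ell}{\lambda}.$$
The survey uses the bonus $c'=c/\lambda$. Its cap $m$ is the least power of two with $m\ge n_0+1$, where
$$n_0=4H'SA(6c'\kappa+1000\ell\kappa^2).$$
We use Theorem 1 once and Lemma 4(a) at most $S^2+2S(\bar O+A)$ times. The total failure probability is at most $\delta'$.

*Duration.* Fix a target state $s^\circ$. Let $u(s)$ be the maximum over policies of $\mathbb E[(\gamma')^{\text{time to reach }s^\circ}]$, starting from $s$. By Jensen's inequality,
$$u\ge(\gamma')^D\ge1-D/H'\ge1/2.$$
At each $s\ne s^\circ$, some action satisfies $u(s)=\gamma'\mathbb E[u(s')]$. Apply Lemma 4(a) to $\xi_-$ for these actions, with $r=0$. The induction used for optimism in Section 8.4 shows that $V\ge\psi_-(u)\ge1/4$ until $V(s^\circ)$ is first lowered.

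This holds for all targets simultaneously. While the survey is running, some state has never been lowered, so $V_t(s_t)\ge1/4$.

Apply Theorem 1 with $\theta=1$ and $w_t\equiv1$, for which $\iota_t\ge1/H'$. If the survey lasts at least $N\le m$ steps, then
$$\frac N{4H'}\le SA(6c'\kappa+1000\ell\kappa^2).$$
Hence it ends within $n_0$ steps.

*Accuracy.* Let $V$ be the final value function. For each pair, let $n_{sa}$ be the number of retained samples and $\hat{\mathbb E}_{sa}$ their average. The last decrement at $s$, together with the monotonicity of $V$, gives
$$V(s)\ge c'/n_{sa}+\gamma\,\hat{\mathbb E}_{sa}V(s')\quad\text{for every }a.\tag{14}$$

For a function $W$ of a state and an option in $\mathcal O$, define
$$\Phi_oW(s')=\begin{cases}W(s',o),&s'\notin\mathcal T_o,\\ \max_{o':\,s'\in\mathcal I_{o'}}W(s',o'),&s'\in\mathcal T_o,\end{cases}$$
$$(\mathcal BW)(s,o)=\mathbb E_{s,\pi_o(s)}\big[r+\gamma\Phi_oW(s')\big].$$
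Both $\mathcal B$ and its empirical version $\hat{\mathcal B}$ are monotone $\gamma$-contractions. Their fixed points $W^*$ and $\hat W$ are the optimal option values in $M$ and $\hat M$. Also $0\le W^*\le1$.

Let $W^\pm(s,o)=\psi_\pm(W^*(s,o))\pm\lambda V(s)$. Since $\psi_\pm$ is increasing and $V$ does not depend on the option,
$$\Phi_oW^\pm=\psi_\pm(\Phi_oW^*)\pm\lambda V.$$
Apply Lemma 4(a) with $Y=\Phi_oW^*(s')$, and then (14). With $a=\pi_o(s)$,
$$\hat{\mathcal B}W^+(s,o)\le\psi_+(W^*(s,o))+\lambda\big(c'/n_{sa}+\gamma\hat{\mathbb E}_{sa}V(s')\big)\le W^+(s,o).$$
The other sign gives $\hat{\mathcal B}W^-\ge W^-$ in the same way. Hence $W^-\le\hat W\le W^+$, and
$$\|\hat W-W^*\|_\infty\le3\lambda=(\epsilon-\epsilon_0)/4.$$
Maximizing over the available options proves the claim for $\mathcal O$. Treating the primitive actions as one-step options proves it for $V^*_M$. ∎

### 9.2. Proof of Lemma 3

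Fix a candidate that is not $\epsilon$-optimal for all tasks. With probability at least $p$, a new task has an initiation state at which the candidate loses more than $\epsilon$. By Lemma 2, with conditional probability at least $1/2$, its estimated loss there exceeds $\epsilon-(\epsilon-\epsilon_0)/2=(\epsilon+\epsilon_0)/2$.

The candidate therefore survives phase 1 with probability at most $(1-p/2)^{T_1}\le\delta/(2F)$. A union bound over candidates completes the proof. ∎

### 9.3. Proof of Theorem 3

Apply Lemma 2 to $\bar{\mathcal O}$ in each task of phase 1, and Theorem 2 in every task, each with failure probability $\delta/(4T)$. Together with Lemma 3, all these events hold with probability at least $1-\delta$.

The estimated loss of $\bar{\mathcal O}$ is then always at most $\epsilon_0+(\epsilon-\epsilon_0)/2$, so it survives. Consequently $K(\hat{\mathcal O})\le K(\bar{\mathcal O})$, and $\hat{\mathcal O}$ is $\epsilon$-optimal by Lemma 3.

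A task of phase 1 costs at most $n_0+\tilde O(SAHV_{\max}^2/\epsilon^2)$. A task of phase 2 costs $\tilde O(K(\hat{\mathcal O})\Lambda V_{\max}^2/\epsilon^2)$. Summing over tasks gives (2). ∎

## 10. Further Details for Section 5

We give two constructions, which force sample complexities of order
$$\frac{TKH^3}{\epsilon^2}\qquad\text{and}\qquad\frac{nH^2}{\epsilon^2\ln n}\min\Big\{TH,\frac{D\ln F}p\Big\}.\tag{15}$$
The larger of these is at least half their sum, which proves Theorem 4. We fix the algorithm's seed throughout. The bounds below are averages over an instance distribution that does not depend on the seed, so they can also be averaged over it.

### 10.1. The Tasks

Write $n=A^d$, so that $d\le H$ and $\ln n\le H$. Let $H_0=\lceil H\rceil$, $D_0=\lfloor D/20\rfloor\ge H+1$ and $\alpha=400\epsilon/H$. For small $c_1$ we have $\alpha\le1/8$ and $2\epsilon<1$.

A task is a cycle through the following parts.

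1. A *corridor* of $D_0$ states leads to a *gate*. The task starts at the first corridor state.
2. At the gate, action 1 enters a *safe lane* of $d$ states. The other actions enter a complete $A$-ary tree with $d$ layers. The tree has $S'=(n-1)/(A-1)$ nodes, and the $n$ pairs in its last layer are the *arms*.
3. Leaving the safe lane or pulling an arm leads to one of two *payoff lanes* of $H_0$ states. One pays $1$ per step and the other pays $0$. Both return to the start of the corridor.

The paying lane is entered with probability $1/2+\alpha$ from the safe lane and $1/2$ from an ordinary arm. A task may have one *special* arm, for which this probability is $1/2+2\alpha$. All other transitions are deterministic. The *layout* $h$ of a task is the bijection that assigns the $S'$ tree states to the nodes.

There are two types of task. In a *forced* task, every corridor action advances. In a *restful* task, action 1 in the corridor stays in place and pays $1$, while the other actions advance. All rewards not mentioned are $0$.

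For large $C_1$, the tree contains at least half of the states, so $n\le SA\le4n$. A cycle without resting takes at most $3D_0$ steps. The gate can be reached within one cycle, and each further cycle can hit any given state with probability at least $1/4$. The diameter is therefore at most $15D_0\le D$.

We count only the following bad steps.

**(i) Each arm pull in a restful task costs $D_0$ bad steps.** In the corridor $V^*=H$, whereas advancing has value at most $\gamma H=H-1$. Every pull is preceded by $D_0$ advances.

**(ii) Each cycle of a forced task that makes a suboptimal choice costs at least $H$ bad steps.** The best choice is the special arm if there is one, and otherwise the safe lane. No randomness occurs between the corridor and the choice, so the choice is already determined in the last $H_0$ corridor states. From these states, the payoff lanes are at most $H_0+1+d\le3H$ steps away. Cycle lengths do not depend on the choices, so each of these epochs loses at least
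$$\gamma^{3H}\alpha\sum_{i<H_0}\gamma^i\ge\frac{\alpha H}{128}>3\epsilon.$$

Every candidate contains a *step option*. It is available in the corridor and the payoff lanes, and it takes action 1 for one step. All other options start at the gate and end on entering a payoff lane. Thus every corridor step is an epoch, and no option lasts more than $d+1\le H+1$ steps.

Given the past, the type and the layout, let $P_0$ be the law of a task's trajectory when there is no special arm. Let $P_a$ be its law when $a$ is special. The chain rule gives
$$\mathrm{KL}(P_0\|P_a)\le16\alpha^2\,\mathbb E_0[\text{number of pulls of }a].\tag{16}$$
The same bound holds for trajectories cut at a stopping time.

### 10.2. The Cost of Using Known Options

Fix a layout and $K$ arms. Use a single candidate, consisting of the step option and one option for each of these arms. Every task is forced and has a special arm, uniform among the $K$. Assumptions 1–4 hold.

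Consider the first $N=\lfloor K/(128\alpha^2)\rfloor\ge1$ cycles of a task. By (16) and Pinsker's inequality, the average over the $K$ arms of $\mathrm{TV}(P_0,P_a)$ is at most $\sqrt{8\alpha^2N/K}\le1/4$.

At most one arm can be pulled more than $N/2$ times. Conditionally on the past, the special arm is therefore pulled that often with probability at most $1/K+1/4\le3/4$. By (ii), each task costs at least $HN/2$ with probability at least $1/4$.

The number of such tasks is at most $T$ and has mean at least $T/4$. It is thus at least $T/8$ with probability at least $1/7$. This gives the first bound in (15).

### 10.3. The Cost of Finding the Options

**The candidates.** Let $\beta=\sqrt{6A\ln F/S'}$. For large $C_1$ we have $d\beta\le1/2$. Draw $F$ words independently and uniformly from $\{1,\dots,A\}^{S'}$. By Chernoff's bound, two given words agree in more than $(1+\beta)S'/A$ positions with probability at most $F^{-2}$. We can therefore fix $F$ words with no such pair.

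A word $\sigma$ is a policy on the tree states. Let $h(\sigma)$ be the arm that it pulls under layout $h$. The candidate $\mathcal O_\sigma$ consists of the step option, an option that takes the safe lane, and an option that follows $\sigma$ through the tree. Thus $K(\mathcal O_\sigma)=2$.

Under a uniform layout, the $d$ states visited by $\sigma$ form a uniform sample without replacement. Another word reaches the same arm only if it agrees with $\sigma$ on all of them. Hence, for $\sigma\ne\sigma'$,
$$\Pr_h\big(h(\sigma)=h(\sigma')\big)\le\frac{(1+\beta)^d}{n}\le\frac{1+2d\beta}{n}.\tag{17}$$

**The task distribution.** Put
$$T'=\min\Big\{T,\Big\lfloor\frac{D_0\ln F}{pH}\Big\rfloor\Big\},\qquad B=\frac{c_2T'Hn}{\alpha^2\ln n},\qquad B'=\lfloor B/H\rfloor,$$
where $c_2$ is a small absolute constant. Then $B$ has the order of the second bound in (15). We consider only the first $T'$ tasks, and take them long enough to contain $2B'+1$ forced cycles.

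Under $\nu_\sigma$, the layout and the type are uniform and independent. A special arm is present with probability $4p$ in a restful task and $1/(2T')$ in a forced task. When present, it is $h(\sigma)$.

The set $\mathcal O_\sigma$ is optimal in every task. Any other candidate loses more than $\epsilon$ at the gate whenever it misses the special arm of a restful task. By (17), this has probability at least $2p(1-2/n)\ge p$. So assumptions 1–4 hold.

They also hold if $\mathcal F$ is enlarged to all admissible sets of at most three of these options, which is the format of Brunskill & Li (2014). Indeed, a set without the safe option fails whenever there is no special arm, and a set with the safe option but without $\sigma$ fails as above.

Draw $\sigma$ uniformly. It suffices to show that the cost counted by (i) and (ii) exceeds $B$ with constant probability. This cost depends only on the choices made and on the special arms. We may therefore modify the strategy so that it makes at most $B/D_0$ pulls in restful tasks altogether. The modification has no effect on runs whose original cost is at most $B$.

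The *record* of a task consists of its type, its layout, its trajectory, and whether it had a special arm. Let $\mathbb Q$ be the law of the records when each special arm is instead placed uniformly and independently. Let $Z_t(\sigma)$ be the likelihood ratio, under $\nu_\sigma$ against $\mathbb Q$, of the records before task $t$.

A task without a special arm multiplies $Z_t$ by $1$. A task with one multiplies it by $dP_{h(\sigma)}/d\bar P\le n$, where $\bar P=n^{-1}\sum_aP_a$. Call $\sigma$ *hidden at $t$* if $Z_{t'}(\sigma)\le\sqrt F$ for all $t'\le t$.

**Lemma 5.** *Let $\zeta=\sqrt nF^{-1/4}+\sqrt{2d\beta}$. Let $\Psi(a)\in[0,1]$ depend on an arm $a$, on the records before task $t$, and on the layout $h_t$. Then*
$$\Big|\mathbb E\Big[\mathbb I(\sigma\text{ hidden at }t)\Big(\Psi(h_t(\sigma))-\frac1n\sum_a\Psi(a)\Big)\Big]\Big|\le\zeta.$$

**Proof.** Put $\omega(\sigma)=F^{-1}Z_t(\sigma)\mathbb I(\sigma\text{ hidden at }t)$, and let $|\omega|$ be its total mass. Then $\omega(\sigma)\le F^{-1/2}$ and $\mathbb E_{\mathbb Q}|\omega|\le1$. Let $\omega_h(a)$ be the mass of $\{\sigma:h(\sigma)=a\}$.

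The left side is at most $\mathbb E_{\mathbb Q}\mathbb E_h\sum_a\big|\omega_h(a)-|\omega|/n\big|$. By (17),
$$n\,\mathbb E_h\sum_a\Big(\omega_h(a)-\frac{|\omega|}n\Big)^2\le n\sum_\sigma\omega(\sigma)^2+2d\beta|\omega|^2\le nF^{-1/2}|\omega|+2d\beta|\omega|^2.$$
The Cauchy–Schwarz and Jensen inequalities finish the proof. ∎

Since $S'\ge n/A$ and $d\le D$, the hypotheses of Theorem 4 give $\zeta=O(C_1^{-1/4})/D$.

**The word usually stays hidden.** We use Lemma 4 of Yang & Barron (1998): if $dP/dQ\le n$, then
$$\mathrm{KL}(P\|Q)\le(2+\ln n)\,\mathrm{Hel}^2(P,Q),\qquad\text{where }\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2.$$
The triangle inequality and convexity give $\sum_a\mathrm{Hel}^2(P_a,\bar P)\le4\sum_a\mathrm{Hel}^2(P_0,P_a)$. Using $\mathrm{Hel}^2\le\mathrm{KL}$ and (16),
$$\frac1n\sum_a\mathrm{KL}(P_a\|\bar P)\le\frac{64(2+\ln n)\alpha^2}{n}\,\mathbb E_0[\text{number of pulls}].\tag{18}$$

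Let $Z$ be the value of $Z_t(\sigma)$ at the first $t\le T'+1$ at which $\sigma$ is not hidden, or at $T'+1$ if there is no such $t$. Then $\mathbb E\ln Z$ is the expected sum of $\mathrm{KL}(P_{h_t(\sigma)}\|\bar P)$ over the tasks that have a special arm and begin with $\sigma$ hidden. Forced tasks contribute at most $(\ln n)/4$.

For restful tasks, apply Lemma 5 with $\Psi(a)=\mathrm{KL}(P_a\|\bar P)/\ln n$, followed by (18). Independently of the past and the layout, a task is restful without a special arm with probability at least $1/4$. The quantities $\mathbb E_0[\text{number of pulls}]$ for the restful type therefore have expected sum at most $4B/D_0$. We obtain
$$\mathbb E\ln Z\le\frac{\ln n}4+2pT'\zeta\ln n+\frac{512p(2+\ln n)\alpha^2B}{nD_0}\le\Big(\frac1{4C_1}+2\zeta D+1024c_2\Big)\ln F.$$

Since $\mathbb E[1/Z]\le1$, the negative part of $\ln Z$ has mean at most $1$. For large $C_1$ and small $c_2$, Markov's inequality now gives
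$$\Pr(\sigma\text{ is not hidden at }T'+1)\le\frac{2(\mathbb E\ln Z+1)}{\ln F}\le\frac14.\tag{19}$$

**A hidden word forces a large cost.** Let $R_t$ be $B'$ minus the number of pulls made in earlier forced tasks without a special arm. Say that task $t$ *fails* if it is forced and one of the following holds:

- it has no special arm, and more than $R_t$ pulls are made;
- it has a special arm, and at most $R_t$ pulls are made.

In either case, at least $B'+1$ forced cycles in total have made a suboptimal choice. By (ii), the cost exceeds $B$. Let $\delta_0$ be the probability that some task fails. Let $E_t$ be the event that no task before $t$ fails. This event is determined by the earlier records, and $R_t\ge0$ on it.

On $E_t$, consider a forced task cut at its $(R_t+1)$-th pull, if that pull occurs. Let $v_t(a)$ be the total variation distance between $P_0$ and $P_a$ for the cut trajectory. Let $e_t$ be its expected number of pulls under $P_0$.

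A task is forced with a special arm with probability $1/(4T')$, and forced without one with probability at least $1/4$. Given $\sigma$, the past and $h_t$, task $t$ therefore fails with probability at least
$$\frac{1-v_t(h_t(\sigma))}{4T'}.$$
By Pinsker's inequality and (16),
$$\frac1n\sum_av_t(a)\le\sqrt{8\alpha^2e_t/n}\le\frac12+\frac{4\alpha^2e_t}n.$$
Up to and including the first failure, the cut forced tasks without a special arm contain at most $B'+1$ pulls. Hence $\sum_t\mathbb E[\mathbb I(E_t)e_t]\le4(B'+1)$.

Now sum the probabilities that the first failure occurs at task $t$, restricting to the event that $\sigma$ is hidden at $t$. Apply Lemma 5 with $\Psi(a)=\mathbb I(E_t)(1-v_t(a))$, and use (19):
$$\delta_0\ge\frac14\Big[\frac12\Big(\frac34-\delta_0\Big)-\zeta-\frac{16\alpha^2(B'+1)}{nT'}\Big].$$
For large $C_1$ and small $c_2$, the last two terms in the bracket total at most $1/8$. It follows that $\delta_0\ge1/18$.

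Some word $\sigma$ therefore makes the cost exceed $B$ with probability at least $1/18$. This proves the second bound in (15), and with it Theorem 4. ∎
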